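# Universal Priors and Scaling Laws for Intelligence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computable policies come arbitrarily close to maximal Legg-Hutter intelligence, but which of them are close depends on the universal Turing machine (UTM). We ask how fast the gap closes as policies get more bits, and whether this speed also depends on the UTM. For geometric discounting with factor $\gamma$ and percept set $\mathcal E$, the answer is governed by $\kappa=\log(1/\gamma)/\log|\mathcal E|$. In any computable family of policies, the gap at $n$ bits is at least $n^{-\kappa}$ up to logarithmic factors. Lookup tables attain this bound, so memorizing is essentially optimal for every UTM. For programs without a time bound, the gap lies between $2^{-(1+\kappa)n}$ and $2^{-n}$ up to polynomial factors, and every rational rate in $[1,1+\kappa)$ occurs for some universal prior. For a broad class of discount functions, the rate is independent of the prior if and only if discounting is subexponential.

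## 1 Introduction

Legg and Hutter (2007) measure the intelligence of a policy by its expected reward in an environment drawn from a universal prior. The top score belongs to the incomputable agent AIXI (Hutter, 2005). Progress in AI is sometimes pictured as an approach to this score from below (Genewein et al., 2026).

Leike and Hutter (2015a) showed that the scale is subjective. Given any computable policy, a suitable UTM puts it within $\varepsilon$ of the top (their Cor. 15). They also observed that for a fixed UTM, one can get within $\varepsilon$ of the top by storing AIXI's early decisions in a lookup table (their Thm. 11). These two facts suggest a question. *For a fixed UTM, how many bits does it take to get within $\varepsilon$ of maximal intelligence?* In particular, can anything beat the lookup table, and can a bad UTM make intelligence cheap at all accuracies at once?

The best agent within a resource bound is the subject of bounded optimality (Russell and Subramanian, 1995; Orseau and Ring, 2012). To our knowledge, the only previous lower bound on its distance from AIXI is that the distance is positive, which comes from the adversarial environment of Leike and Hutter (2015b, Thm. 14). The closest quantitative result is due to Legg (2006, Lem. 4.2 & Thm. 4.3): a predictor that eventually learns all sequences of complexity at most $n$ needs $n\pm O(\log n)$ bits. That argument exhibits one environment in which a short program fails. This does not bound the distance from AIXI, because AIXI may fail there too, and the program may make up the loss elsewhere.

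In Section 3 we prove bounds for every universal prior. No computable family of policies beats the lookup table by more than logarithmic factors (Theorem 9). Under geometric discounting this gives a power law whose exponent does not depend on the UTM. Programs with unrestricted running time close the gap exponentially fast (Theorem 11). This contrast parallels Barzdin's results on recursively enumerable sets (Barzdin, 1968; Daylight et al., 2009).

In Section 4 we construct priors showing that neither exponent in Theorem 11 can be improved. The *fickle prior* makes intelligence as expensive as possible, and the *stubborn prior* makes it nearly as cheap as possible. They build on Leike and Hutter's indifference prior and dogmatic prior, respectively. In Section 5 we deduce that the exponential rate satisfies an invariance theorem exactly when discounting is subexponential (Theorem 18). Under geometric discounting we realize every rational rate between the two extremes (Theorem 19). Appendix A lists the notation.

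## 2 Preliminaries and Notation

Logarithms are to base $2$ unless a base is given. In step $t$ the agent takes an action from $\mathcal A$ and receives a percept $e\in\mathcal E$ with reward $r(e)$. A *history* is a string $h\in(\mathcal A\times\mathcal E)^*$. Its length $|h|$ is the number of steps, and $\epsilon$ is the empty history. A *policy* maps histories to actions. A history is *consistent with* $\pi$ if all its actions are the ones $\pi$ chooses.

For $x\in\mathcal E^*$, let $h^\pi(x)$ be the unique history consistent with $\pi$ whose percepts are $x$, and let $\pi[x]:=\pi(h^\pi(x))$. Every map $\mathcal E^*\to\mathcal A$ has the form $x\mapsto\pi[x]$ for some $\pi$.

Step $t$ has discount $\gamma_t\ge0$, and $\Gamma_t:=\sum_{i\ge t}\gamma_i$. We normalize $\Gamma_1=1$.

**Assumption 1.**

(a) $\mathcal A$ and $\mathcal E$ are finite, and $\mathcal A$ contains two distinct actions $\alpha,\beta$. We write $b:=|\mathcal E|$.

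(b) Rewards are rationals in $[0,1]$. There are percepts $\mathbf 0$ and $\mathbf 1$ with rewards $0$ and $1$.

(c) $(\Gamma_t)$ is a computable sequence of rationals, and there is a $g\in(0,1)$ with $\Gamma_{t+1}\ge g\Gamma_t$ for all $t$.

Examples are power discounting, such as $\Gamma_t=1/t$, and *geometric discounting* $\Gamma_t=\gamma^{t-1}$ with rational $\gamma\in(0,1)$. In the geometric case we put
$$\kappa:=\frac{\log(1/\gamma)}{\log b}.$$
We fix a decidable prefix-free code $\langle j\rangle\in\{\mathbf 0,\mathbf 1\}^*$ for positive integers with $|\langle j\rangle|\le2\log j+1$.

A *semimeasure* is a nonnegative function $f$ on histories with $\sum_ef(hae)\le f(h)$ for all $h$ and $a$. An *environment* is a lower semicomputable semimeasure $\nu$ with $\nu(\epsilon)\le1$. Here $\nu(h)$ is the probability of the percepts of $h$ given its actions, and missing mass means that the environment ends. The *uniform environment* is $\mu(h):=b^{-|h|}$.

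Every environment $\nu$ is the limit of a computable nondecreasing sequence of rational semimeasures $\nu_s$ that vanish on histories longer than $s$. To get one, truncate an increasing nonnegative approximation at depth $s$. Then, working backwards, raise the value at each $h$ to $\max_a\sum_e\nu_s(hae)$ if it is smaller.

A *universal mixture* is $\xi=\sum_\nu w_\nu\nu$, where $\nu$ runs through an effective enumeration of all environments. The weights are positive, lower semicomputable, and sum to at most $1$. Thus $\xi$ is an environment and $\xi\ge w_\nu\nu$ for every $\nu$. Following Leike and Hutter (2015a), we treat the choice of the UTM as the choice of a universal mixture; see also Wood et al. (2011).

**Lemma 2 (Mixing; Leike and Hutter, 2015a, Lem. 1).** *If $\xi$ is a universal mixture, $\rho$ is an environment, and $q>0$, $q'\ge0$ are rationals with $q+q'\le1$, then $q\xi+q'\rho$ is a universal mixture.*

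We use unnormalized values. For a semimeasure $f$, let
$$W^\pi_f(ha):=\sum_{h'}\gamma_{|h'|}\,r(h')\,f(h'),\qquad W^\pi_f(h):=W^\pi_f(h\pi(h)).$$
Here $r(h')$ is the last reward of $h'$, and $h'$ ranges over the histories that extend $ha$ and follow $\pi$ afterwards. Values are linear and monotone in $f$, and they satisfy
$$W^\pi_f(ha)=\sum_e\big(\gamma_{|h|+1}r(e)f(hae)+W^\pi_f(hae)\big)\le\Gamma_{|h|+1}f(h).$$
The optimal value $W^*_f:=\sup_\pi W^\pi_f$ satisfies the same recursion with $W_f^*(h)=\max_aW_f^*(ha)$. Some policy attains it at all histories (Lattimore and Hutter, 2014).

**Definition 3 (Intelligence and Deficit).** The *intelligence* of $\pi$ is $\Upsilon_f(\pi):=W^\pi_f(\epsilon)$, and its *deficit* is
$$\Delta_f(\pi):=W^*_f(\epsilon)-\Upsilon_f(\pi).$$
Let $K(\pi)$ be the length of a shortest binary program for $\pi$ on a fixed optimal machine. For a universal mixture $\xi$, put
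$$\delta_\xi(n):=\min\{\Delta_\xi(\pi)\mid K(\pi)\le n\}.$$

For a universal mixture, $\Upsilon_\xi$ is Legg-Hutter intelligence. Our bounds on $K$ have logarithmic slack, so it does not matter which optimal machine defines $K$, or whether it is prefix-free. Constants in $O(\cdot)$ may depend on everything that is held fixed, including $\xi$.

**Lemma 4 (Local Comparisons).** *Let $f$ be a semimeasure and $\pi$ a policy.*

(i) *If $F$ is a prefix-free set of histories consistent with $\pi$, then $\Delta_f(\pi)\ge\sum_{h\in F}(W^*_f(h)-W^\pi_f(h))$.*

(ii) *If $W^*_f(ha)\le W^\pi_f(h)$ for all $h$ consistent with $\pi$ and all $a\ne\pi(h)$, then $\Delta_f(\pi)=0$.*

(iii) *If $W^\pi_f(ha)\le W^\pi_f(h)$ for all $h$ and $a$, then $W^\pi_f=W^*_f$.*

*Proof.* For (i), switch to an optimal policy on reaching $F$. For (ii), let $\sigma$ be any policy. Then $\Upsilon_f(\sigma)-\Upsilon_f(\pi)$ is the sum of $W^\sigma_f(h)-W^\pi_f(h)$ over the histories that are consistent with both policies and have $\sigma(h)\neq\pi(h)$. No term is positive. For (iii), backward induction shows that a policy agreeing with $\pi$ from step $m$ on is nowhere better than $\pi$. Let $m\to\infty$ and use $\Gamma_m\to0$. ∎

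The next lemma is the usual argument about the first bits of the halting probability (Chaitin, 1975).

**Lemma 5 (Describing a Late Stage).** *Let $P_s\ge0$ be rationals, computable from $s$ and a parameter $n$, and nondecreasing in $s$ with limit $P\le B$. Then some stage $s$ with $P-P_s<1$ can be described, together with $n$, in $\log(B+1)+O(\log n)$ bits.*

*Proof.* Give $n$ and the integer $\lceil P\rceil$, and search for the first $s$ with $P_s>\lceil P\rceil-1$. ∎

## 3 Bounds for Every Universal Prior

### 3.1 Exams

All lower bounds in this section come from one fact: a policy loses value wherever a few of its actions can be predicted.

**Definition 6 (Exam).** An *exam* consists of a decidable prefix-free set $S\subseteq\mathcal E^*$ and a partial computable function $u:S\times\mathbb N\to\mathcal A$. For $x\in S$, define *check times*
$$t_1:=|x|+1,\qquad t_{i+1}:=\min\{t\mid\Gamma_t\le\Gamma_{t_i}/2\},$$
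and let $x^{(i)}:=x\mathbf 0^{t_i-t_1}$. A policy $\pi$ is *$J$-predicted at $x$* if $u(x,i)$ is defined and equals $\pi[x^{(i)}]$ for $i=1,\dots,J$.

**Lemma 7 (Predictable Policies Lose).** *For every exam and every universal mixture $\xi$ there are $J\in\mathbb N$ and $c>0$ such that for all policies $\pi$,*
$$\Delta_\xi(\pi)\ \ge\ c\sum_{x\in S:\ \pi\text{ is $J$-predicted at }x}b^{-|x|}\,\Gamma_{|x|+1}.$$

The proof makes the adversarial environment of Leike and Hutter (2015b, Thm. 14) quantitative. As in their dogmatic prior, the environment first copies $\xi$, which keeps its posterior weight constant. It then pays only for unpredicted actions. The rest of the mixture can pay for predicted actions, but only at a bounded number of check times.

*Proof.* Define an environment $\rho$ as follows. It equals $\xi$ on histories whose percept string has no proper prefix in $S$. After the percepts $x\in S$, it deterministically emits $\mathbf 0$, except that at each check time $t_i$ it first computes $u(x,i)$. If this computation diverges, the environment ends. If the action in step $t_i$ differs from $u(x,i)$, it emits $\mathbf 1$ in this and all later steps and performs no more checks. Choose $w>0$ with $\xi\ge w\rho$, and put $J:=\lceil4/w\rceil$.

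Suppose $\pi$ is $J$-predicted at $x$. Write $h_i:=h^\pi(x^{(i)})$. For $t\ge|x|$ let $m_t:=\xi(h^\pi(x\mathbf 0^{t-|x|}))$, and let $m:=m_{|x|}$. For $i\le J$ we have $\rho(h_i)=m$, and an unpredicted action at $h_i$ earns reward $1$ forever in $\rho$. Hence
$$W^*_\xi(h_i)\ge wm\Gamma_{t_i}.\tag{1}$$

After $x$, the policy $\pi$ earns nothing until the first percept other than $\mathbf 0$. The histories where this happens in step $t$ have total mass at most $m_{t-1}-m_t$. Therefore $W^\pi_\xi(h_i)\le\sum_{t\ge t_i}(m_{t-1}-m_t)\Gamma_t$, and
$$\sum_{i=1}^J\frac{W^\pi_\xi(h_i)}{\Gamma_{t_i}}\le\sum_{t\ge t_1}(m_{t-1}-m_t)\sum_{i:\,t_i\le t}\frac{\Gamma_t}{\Gamma_{t_i}}\le2m.$$
So some $i\le J$ has $W^\pi_\xi(h_i)\le wm\Gamma_{t_i}/2$.

Assumption 1(c) and the minimality of the check times give $\Gamma_{t_i}\ge(g/2)^J\Gamma_{|x|+1}$. Also $m\ge w_\mu b^{-|x|}$. Together with (1), this yields
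$$W^*_\xi(h_i)-W^\pi_\xi(h_i)\ge\tfrac12\,w\,w_\mu(g/2)^J\,b^{-|x|}\Gamma_{|x|+1}.$$
Since $S$ is prefix-free, so is the set of histories $h_i$ selected for the different $x$. Apply Lemma 4(i). ∎

### 3.2 Architectures

**Definition 8 (Architecture).** An *architecture* is a family $\Pi=(\pi_p)_{p\in\{0,1\}^*}$ of policies such that $(p,h)\mapsto\pi_p(h)$ is total computable. We put
$$\delta^\Pi_\xi(n):=\min_{|p|\le n}\Delta_\xi(\pi_p).$$

Finite automata and finite-precision neural networks are architectures, and so is AIXI$tl$ (Hutter, 2005) with its resource bounds as the parameter. The policies may learn online, and they need not be efficient. The best parameter $p$ may be chosen by incomputable means.

The *lookup table* architecture reads $p$ in blocks of $\lceil\log|\mathcal A|\rceil$ bits. The blocks give the actions $\pi_p[x]$ for $x$ in length-lexicographic order. Missing or invalid entries mean $\alpha$.

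**Theorem 9 (Memorizing is Essentially Optimal).** *Let $C:=2\log(b/g)$ and $k:=\lceil\log_bn\rceil$. For every universal mixture $\xi$ and every architecture $\Pi$ there is a $c>0$ such that for all $n\ge2$,*
$$\delta^\Pi_\xi(n)\ \ge\ \frac{c\,\Gamma_k}{(\log(2/\Gamma_k))^{C}}.$$
*The lookup table architecture has $\delta^\Pi_\xi(n)=O(\Gamma_k)$. Under geometric discounting, these bounds are $\Omega(n^{-\kappa}/(\log n)^C)$ and $O(n^{-\kappa})$.*

For the lower bound we build one exam that predicts every short parameter at many places. The predictions are chosen by the weight-halving method of Littlestone and Warmuth (1994). The number $J$ in Lemma 7 depends on the exam, so the exam has a part for each possible value of $J$.

*Proof.* The upper bound is the argument of Leike and Hutter (2015a, Thm. 11). With $n$ bits we can store an optimal policy's actions for all percept strings shorter than some $m\ge k-O(1)$. The deficit is then at most $\Gamma_{m+1}=O(\Gamma_k)$.

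For the lower bound, let $\ell_j:=\min\{t\mid\Gamma_t\le2^{-j}\}$ for $j\ge1$. Then $\Gamma_{\ell_j}>g2^{-j}$. Let $S$ be the union of the blocks
$$S_{I,j}:=\{\langle I\rangle\langle j\rangle y\mid y\in\mathcal E^{\ell_j}\},\qquad I,j\ge1.$$

Fix a block, and put $N:=b^{\ell_j}$ and $q:=|\mathcal A|^{-I}$. Give weight $1$ to each parameter with $|p|\le qN/4-1$. There are fewer than $2^{qN/4}$ of them. Go through the $N$ strings $x$ of the block in order. Each parameter votes for the tuple $(\pi_p[x^{(1)}],\dots,\pi_p[x^{(I)}])$. Let $(u(x,1),\dots,u(x,I))$ be the first tuple of greatest total weight, and halve the weights of its voters. This defines an exam.

Each round multiplies the total weight by at most $1-q/2\le2^{-q/2}$, so the final total is at most $2^{-qN/4}$. Hence every participating parameter was halved at least $qN/4$ times. Its policy is $I$-predicted at that many strings of the block.

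Now take $J$ from Lemma 7 and use only the blocks with $I=J$. Let $z:=|\langle J\rangle\langle j\rangle|\le2\log j+O(1)$. Every $p$ with $|p|\le qN/4-1$ satisfies
$$\Delta_\xi(\pi_p)=\Omega\big(N\,b^{-z-\ell_j}\,\Gamma_{z+\ell_j+1}\big)=\Omega\big((g/b)^z2^{-j}\big)=\Omega\big(j^{-C}2^{-j}\big).\tag{2}$$

Choose $k_0$ with $b^{k_0}\ge8/q$, and let $j$ be least with $\ell_j\ge k+k_0$. Then $qN/4-1\ge2n-1\ge n$, so (2) applies to all $|p|\le n$. By minimality of $j$ we have $2^{-(j-1)}\ge\Gamma_{k+k_0}\ge g^{k_0}\Gamma_k$, which also holds if $j=1$. Thus $2^{-j}=\Omega(\Gamma_k)$ and $j=O(\log(2/\Gamma_k))$. Substituting into (2) gives the claim. ∎

**Remark 10 (Randomization does not Help).** Theorem 9 also holds for stochastic architectures with computable rational action probabilities. A stochastic policy is a random deterministic policy, so Lemma 7 holds in expectation. Let each parameter split its vote according to its probabilities. If it gives probability $y$ to the winning tuple, multiply its weight by $1-y/2\ge2^{-y}$. The same calculation shows that its values of $y$ sum to at least $qN/4$ over the block.

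### 3.3 Programs

The total programs do not form an architecture, and they do exponentially better.

**Theorem 11 (Exponential Law).** *For every universal mixture $\xi$,*
$$2^{-n-O(\log n)}\,\Gamma_{\lceil n/\log b\rceil}\ \le\ \delta_\xi(n)\ \le\ 2^{-n+O(\log n)}.$$
*Under geometric discounting the lower bound is $2^{-(1+\kappa)n-O(\log n)}$.*

The lower bound uses the history in which the percepts spell out the agent's own program.

*Proof.* Encode a program $p$ as a percept string $x_p$, consisting of $\langle|p|+1\rangle$ followed by $p$ written with $\lceil|p|/\log b\rceil$ digits in base $b$. These strings form a decidable prefix-free set. Let $u(x_p,i)$ be the action that $p$ takes after being run along the percepts $x_p^{(i)}$, if these computations halt.

If $p$ computes a policy $\pi$, then $\pi$ is $J$-predicted at $x_p$ for every $J$. For $|p|\le n$ we have $|x_p|\le n/\log b+O(\log n)$. The lower bound follows from Lemma 7 and Assumption 1(c).

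For the upper bound, apply Lemma 5 to $P_s:=2^nW^*_{\xi_s}(\epsilon)$, which increases to $2^nW^*_\xi(\epsilon)\le2^n$. From the resulting stage $s$, compute a $\xi_s$-optimal policy $\pi$. Then $K(\pi)\le n+O(\log n)$ and
$$\Upsilon_\xi(\pi)\ge W^*_{\xi_s}(\epsilon)>W^*_\xi(\epsilon)-2^{-n}.$$
Replacing $n$ by $n-O(\log n)$ gives the claim. ∎

## 4 Extreme Universal Priors

We now show that the distance between the two bounds in Theorem 11 reflects a real dependence on the prior.

Let $X\subseteq\mathcal E^*$ be decidable and prefix-free. A history contains at most one action taken directly after a percept string in $X$. An environment *ignores $X$* if changing this action never changes the probability of the history. In that case the score of $\pi$ depends only on the actions $\pi[x]$ with $x\notin X$.

**Lemma 12 (Local Indifference).** *Some universal mixture ignores $X$.*

*Proof.* We apply the averaging of Leike and Hutter (2015a, Thm. 6) at $X$ only. Make $\mathcal A$ a cyclic group, and let $\xi$ be a universal mixture. For $d\in\mathcal A$, let $\xi^d$ be the environment that adds $d$ to the action following $X$ and passes the history to $\xi$. The average of the $\xi^d$ ignores $X$. One of its terms is $\xi/|\mathcal A|$, so Lemma 2 applies. ∎

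### 4.1 The Fickle Prior

The *fickle prior* creates exact ties at a few early histories. It then revises the way it breaks them until every short program has guessed wrong.

**Theorem 13 (Fickle Prior).** *There is a universal mixture $\xi'$ with $\delta_{\xi'}(n)=2^{-n\pm O(\log n)}$.*

For later use, we construct the tie-breaking environment with an adjustable strength $\lambda$. Put
$$X_0:=\{x_{m,i}\mid m\ge1,\ 1\le i\le m+1\},\qquad x_{m,i}:=\langle m\rangle\langle i\rangle.$$

**Lemma 14 (Breaking Ties).** *For every rational $\lambda\ge1$ there is an environment $\varphi$ with the following properties.*

(i) *$\Upsilon_\varphi(\pi)$ depends only on the actions $\pi[x]$ with $x\in X_0$.*

(ii) *If $K(\pi)\le n$, then $\Delta_\varphi(\pi)\ge2^{-\lambda n-O(\log n)}$.*

(iii) *There are a computable sequence of policies $\tau_s$ and computable rationals $Q_s(n)\ge0$, nondecreasing in $s$ with limit $Q(n)=O(2^n)$, such that $Q(n)-Q_s(n)<1$ implies $\Delta_\varphi(\tau_s)\le2^{-\lambda n}$.*

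*Proof.* List $\{\alpha,\beta\}^{m+1}$ as $y^{m,0},\dots,y^{m,2^{m+1}-1}$. A program *takes* $y^{m,k}$ if, for each $i$, running it along $x_{m,i}$ halts with next action $y^{m,k}_i$. A program takes at most one tuple for each $m$, and there are fewer than $2^{m+1}$ programs of length at most $m$. So there is a least index $k_m$ whose tuple none of them takes.

Define $k_{m,s}$ in the same way, counting only simulations that halt within $s$ steps, and set $k_{m,s}:=0$ for $m>s$. Then $k_{m,s}$ is computable and increases to $k_m$. Hence
$$d(m,i,a):=\max\big(\{k+1\mid k\le k_m,\ y^{m,k}_i=a\}\cup\{0\}\big)\le2^{m+1}$$
is lower semicomputable. It equals $k_m+1$ for $a=y^{m,k_m}_i$ and is at most $k_m$ for all other actions.

The environment $\varphi$ emits uniformly random percepts until they form some $x_{m,i}$. After the next action $a$, it emits $\mathbf 1$ forever with probability $d(m,i,a)\,2^{-\lceil\lambda m\rceil-1}$, and otherwise it ends. This gives (i), and
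$$\Delta_\varphi(\pi)=\sum_{m,i}b^{-|x_{m,i}|}\,\Gamma_{|x_{m,i}|+1}\,2^{-\lceil\lambda m\rceil-1}\big(k_m+1-d(m,i,\pi[x_{m,i}])\big).\tag{3}$$

If $K(\pi)\le n$, then $\pi[x_{n,i}]\ne y^{n,k_n}_i$ for some $i$. Since $|x_{n,i}|=O(\log n)$, the corresponding term of (3) proves (ii).

For (iii), let $\tau_s[x_{m,i}]:=y^{m,k_{m,s}}_i$, with action $\alpha$ elsewhere. Put $q_m:=\sum_ib^{-|x_{m,i}|}$, so that $\sum_mq_m\le1$. Define
$$Q_s(n):=\sum_{m\le n}k_{m,s}+\sum_{m>n}q_m2^{n-m}k_{m,s}\ \le\ 6\cdot2^n.$$
If $Q(n)-Q_s(n)<1$, then $k_{m,s}=k_m$ for all $m\le n$. By (3) and $\lambda\ge1$,
$$\Delta_\varphi(\tau_s)\le\sum_{m>n}q_m2^{-\lambda m}(k_m-k_{m,s})\le2^{-\lambda n}\big(Q(n)-Q_s(n)\big)\le2^{-\lambda n}.\qquad∎$$

*Proof of Theorem 13.* Let $\zeta$ be a universal mixture that ignores $X_0$. By Lemma 2, $\xi':=(\zeta+\varphi)/2$ is a universal mixture. The scores $\Upsilon_\zeta(\pi)$ and $\Upsilon_\varphi(\pi)$ depend on disjoint sets of the actions $\pi[x]$, so they can be maximized simultaneously. Therefore
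$$\Delta_{\xi'}(\pi)=\tfrac12\Delta_\zeta(\pi)+\tfrac12\Delta_\varphi(\pi).\tag{4}$$
For $\lambda=1$, Lemma 14(ii) gives the lower bound and Theorem 11 gives the upper bound. ∎

### 4.2 The Stubborn Prior

A dogmatic prior favors one computable policy. That policy has a fixed positive deficit, so it is of no use at finer accuracies. The *stubborn prior* favors a policy that is revised as more of $\xi$ is enumerated. A decision is revised only when this multiplies the value recorded for its history by a large factor. Revisions are then rare, so a late version of the policy has a short description.

**Theorem 15 (Stubborn Prior).** *For every $\eta>0$ there is a universal mixture $\xi'$ such that for every $T\ge2$ some policy $\pi$ satisfies*
$$K(\pi)\le(1+\eta)\,T\log b+O(\log T)\qquad\text{and}\qquad\Delta_{\xi'}(\pi)\le b^{-T}\Gamma_{T+1}.$$

By Theorem 11, this deficit requires $T\log b-O(\log T)$ bits under every universal prior. Theorem 15 follows by applying Lemma 5 to the next statement with $X=\emptyset$.

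**Lemma 16 (Few Revisions).** *Let $X$ be decidable and prefix-free, and let $\eta>0$. There are*

- *a universal mixture $\xi'$ that ignores $X$,*
- *a computable sequence of policies $\pi_s$, and*
- *computable rationals $P_s(T)\ge0$, nondecreasing in $s$ with limit $P(T)=O(b^{(1+\eta)T})$,*

*such that $P(T)-P_s(T)<1$ implies $\Delta_{\xi'}(\pi_s)\le b^{-T}\Gamma_{T+1}$.*

The proof maintains a semimeasure $\rho_s$ that is kept up to date along the current policy and is frozen elsewhere. Adding a large multiple of $\rho_s$ to the mixture makes the current policy exactly optimal. The main difficulty is that there are $(|\mathcal A|b)^T$ histories at which revisions might occur, whereas we can afford only about $b^T$ revisions.

*Proof.* Let $\xi$ be a universal mixture that ignores $X$. We work on the tree of histories in which $\alpha$ is the only available action after a percept string in $X$. Sums and maxima over actions range over the available ones, and Lemma 4 holds unchanged. A semimeasure on this tree extends to all histories by reading the action after $X$ as $\alpha$. The extension ignores $X$ and has the same optimal value.

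Choose $\theta\in(0,1)$ with $g^{-\theta}<b^\eta$, and then an integer $L\ge2$ with
$$g^{-\theta}\big(1+|\mathcal A|L^{-\theta}\big)\le b^\eta.\tag{5}$$
Put $\nu:=\xi+\mu$ and $\nu_s:=\xi_s+\mu$. In $\mu$, all policies have the same value
$$W_\mu(h)=\bar r\,b^{-|h|}\Gamma_{|h|+1},$$
where $\bar r\ge1/b$ is the average reward of a percept. For $|h|\ge s$, this is also the value of every policy in $\nu_s$.

*Step 1: Construction.* We define policies $\pi_s$ and semimeasures $\rho_s$, and write $v_s:=W^{\pi_s}_{\rho_s}$. Start with $\pi_0\equiv\alpha$ and $\rho_0\equiv0$.

At stage $s\ge1$, first define a policy $\sigma_s$. It takes action $\alpha$ at histories of length at least $s$. At shorter histories, in order of decreasing length, set
$$\sigma_s(h):=\begin{cases}\text{the first $a$ maximizing }W^{\sigma_s}_{\nu_s}(ha)&\text{if }\max_aW^{\sigma_s}_{\nu_s}(ha)\ge L\,v_{s-1}(h),\\ \pi_{s-1}(h)&\text{otherwise.}\end{cases}$$
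Then put
$$(\pi_s(h),\rho_s(h)):=\begin{cases}(\sigma_s(h),\nu_s(h))&\text{if $h$ is consistent with }\sigma_s,\\(\pi_{s-1}(h),\rho_{s-1}(h))&\text{otherwise.}\end{cases}$$

The policies $\pi_s$ and $\sigma_s$ have the same consistent histories, and $\rho_{s-1}\le\rho_s\le\nu_s$. The function $\rho_s$ is a semimeasure. Indeed, if $h$ is consistent with $\sigma_s$, then $\sum_e\rho_s(hae)\le\nu_s(h)=\rho_s(h)$. Otherwise nothing has changed at $h$ or its extensions.

For $|h|\ge s$ we have $\pi_s(h)=\alpha$. At such a history, $v_s(h)=W_\mu(h)$ if $h$ is consistent with one of $\sigma_1,\dots,\sigma_s$, and $v_s(h)=0$ otherwise. So all values in the construction are rationals given by finite recursions, and the construction is computable.

Let $\rho:=\lim_s\rho_s$, and define
$$f_s:=\nu_s+6L\rho_s,\qquad\xi':=\frac{\xi+\mu+6L\rho}{2+12L}.$$
Since $\rho(\epsilon)\le2$, Lemma 2 shows that $\xi'$ is a universal mixture. It ignores $X$.

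*Step 2: Abandoned actions have small recorded value.* By construction, $W^{\sigma_s}_{\nu_s}(h)\ge W^{\sigma_s}_{\nu_s}(h\pi_{s-1}(h))$ for every $h$. Backward induction gives
$$W^{\sigma_s}_{\nu_s}(h)\ge W^{\pi_{s-1}}_{\nu_s}(h)\ge v_{s-1}(h).$$
If $h$ is consistent with $\sigma_s$, then $v_s(h)=W^{\sigma_s}_{\nu_s}(h)$. Otherwise $v_s(h)=v_{s-1}(h)$. Hence $v_s(h)$ is nondecreasing in $s$, and
$$\pi_s(h)\ne\pi_{s-1}(h)\quad\Longrightarrow\quad v_s(h)\ge L\,v_{s-1}(h)\ \text{ and }\ v_s(h)\ge b^{-|h|-1}\Gamma_{|h|+1}.\tag{6}$$

We claim that
$$v_s(ha)\le v_s(h)/L\qquad\text{for all $h$ and all }a\ne\pi_s(h).\tag{7}$$
This is trivial for $s=0$. For $s\ge1$, no extension of $ha$ is consistent with $\sigma_s$, so $v_s(ha)=v_{s-1}(ha)$. If $a\ne\pi_{s-1}(h)$, then (7) follows by induction and monotonicity. If $a=\pi_{s-1}(h)$, it follows from (6). By Lemma 4(iii), we also get $v_s=W^*_{\rho_s}$.

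*Step 3: The current policy is optimal in $f_s$.* We first show by backward induction that for all $h$,
$$W^*_{\nu_s}(h)\le W^{\sigma_s}_{\nu_s}(h)+2L\,v_{s-1}(h).\tag{8}$$
For $|h|\ge s$ all policies have equal value. For $|h|<s$, the induction hypothesis and $\sum_ev_{s-1}(hae)\le v_{s-1}(ha)$ give
$$W^*_{\nu_s}(ha)\le W^{\sigma_s}_{\nu_s}(ha)+2L\,v_{s-1}(ha).$$
If $a=\pi_{s-1}(h)$, the right side is at most the bound in (8). Suppose $a\ne\pi_{s-1}(h)$. The first term is at most $W^{\sigma_s}_{\nu_s}(h)+L\,v_{s-1}(h)$ by the definition of $\sigma_s$. The second is at most $2v_{s-1}(h)\le L\,v_{s-1}(h)$ by (7). This proves (8).

Now let $h$ be consistent with $\pi_s$. Then (8) gives $W^*_{\nu_s}(h)\le3L\,v_s(h)$. Since $\rho_s=\nu_s$ along $\pi_s$,
$$W^{\pi_s}_{f_s}(h)=(1+6L)\,v_s(h).\tag{9}$$
For $a\ne\pi_s(h)$, Step 2 gives
$$W^*_{f_s}(ha)\le W^*_{\nu_s}(h)+6L\,v_s(ha)\le(3L+6)\,v_s(h)\le6L\,v_s(h).$$
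By Lemma 4(ii), $\Delta_{f_s}(\pi_s)=0$.

*Step 4: The total recorded value is small.* Let $Z_s(t):=\sum_{|h|=t}v_s(h)$, where the sum includes histories that are inconsistent with $\pi_s$. We claim that
$$Z_s(t)\le2b^{\eta t}\,\Gamma_{t+1}.\tag{10}$$
Define
$$\Phi(h):=\nu(h)^{1-\theta}\left(\frac{v_s(h)}{\Gamma_{|h|+1}}\right)^{\theta}.$$
Since $v_s(h)\le\Gamma_{|h|+1}\nu(h)$, we have $v_s(h)/\Gamma_{|h|+1}\le\Phi(h)\le\nu(h)$. Hölder's inequality and Assumption 1(c) give
$$\sum_e\Phi(hae)\le\Big(\sum_e\nu(hae)\Big)^{1-\theta}\Big(\sum_e\frac{v_s(hae)}{\Gamma_{|h|+2}}\Big)^{\theta}\le\nu(h)^{1-\theta}\left(\frac{v_s(ha)}{g\,\Gamma_{|h|+1}}\right)^{\theta}.$$
The last expression equals $g^{-\theta}\Phi(h)$ for $a=\pi_s(h)$. By (7), it is at most $(gL)^{-\theta}\Phi(h)$ for every other action. So (5) yields $\sum_{a,e}\Phi(hae)\le b^\eta\Phi(h)$. As $\Phi(\epsilon)\le2$, the bound (10) follows.

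*Step 5: Late policies are nearly optimal.* Define
$$P_s(T):=\sum_{t=0}^T\frac{2b^{t+1}}{\Gamma_{t+1}}\,Z_s(t).$$
This is computable and nondecreasing in $s$. By (10), its limit is $O(b^{(1+\eta)T})$.

By (6), a change of action at a history $h$ raises its recorded value by at least $b^{-|h|-1}\Gamma_{|h|+1}/2$. If $|h|\le T$, this raises $P_s(T)$ by at least $1$.

Suppose $P(T)-P_s(T)<1$, and let $s'\ge s$. Then $\pi_{s'}$ and $\pi_s$ agree on all histories of length at most $T$, and $Z_{s'}(T)-Z_s(T)\le b^{-T}\Gamma_{T+1}$. Let $h$ range over the histories of length $T$ consistent with these two policies. For any policy $\sigma$, Step 3 and $f_{s'}\ge f_s$ give
$$\begin{aligned}\Upsilon_{f_{s'}}(\sigma)-\Upsilon_{f_{s'}}(\pi_s)&\le\sum_h\big(W^{\pi_{s'}}_{f_{s'}}(h)-W^{\pi_s}_{f_{s'}}(h)\big)\\&\le(1+6L)\sum_h\big(v_{s'}(h)-v_s(h)\big)\\&\le(1+6L)\,b^{-T}\Gamma_{T+1},\end{aligned}$$
where the second line uses (9). Let $s'\to\infty$, divide by $2+12L$, and take the supremum over $\sigma$. ∎

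## 5 Consequences for Invariance

The advantage of programs over architectures holds for every UTM, but no computable time bound suffices to realize it.

**Corollary 17 (The Best Short Programs are Slow).** *Let $\xi$ be a universal mixture and $R$ a total computable function. For all sufficiently large $n$, no program $p$ with $|p|\le n$ and deficit $\delta_\xi(n)$ halts within $R(|p|,|h|)$ steps on every history $h$.*

*Proof.* Run each program for $R(|p|,|h|)$ steps, and return $\alpha$ if it has not produced an action. This is an architecture. By Theorem 9 and $\Gamma_k\ge g^k$, its deficit at $n$ bits is at least $n^{-O(1)}$. By Theorem 11, $\delta_\xi(n)$ is exponentially small. ∎

We can now say exactly when the exponential rate is independent of the prior.

**Theorem 18 (Invariance Theorem).** *The following are equivalent.*

(i) *Discounting is subexponential, that is, $\log(1/\Gamma_t)=o(t)$.*

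(ii) *Every universal mixture $\xi$ has $\delta_\xi(n)=2^{-(1+o(1))n}$.*

(iii) *Any two universal mixtures $\xi,\xi'$ have $\log\delta_\xi(n)/\log\delta_{\xi'}(n)\to1$.*

*If $\Gamma_t\ge t^{-O(1)}$, then every universal mixture even has $\delta_\xi(n)=2^{-n\pm O(\log n)}$.*

*Proof.* Theorem 11 gives the last statement and shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose (i) fails. Then there is a $c>0$ with $\Gamma_{T+1}\le b^{-cT}$ for infinitely many $T$. The stubborn prior $\xi'$ for $\eta=c/2$ satisfies
$$\limsup_{n\to\infty}\frac{\log(1/\delta_{\xi'}(n))}{n}\ge\frac{1+c}{1+c/2}>1.$$
For the fickle prior the same ratio tends to $1$. So (iii) fails. ∎

Geometric discounting violates (i). In this case the choice of the prior can place the rate almost anywhere that Theorem 11 allows.

**Theorem 19 (All Intermediate Rational Rates Occur).** *Assume geometric discounting. For every rational $\lambda$ with $1\le\lambda<1+\kappa$ there is a universal mixture $\xi'$ with*
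$$\delta_{\xi'}(n)=2^{-\lambda n\pm O(\log n)}.$$

The proof uses the stubborn prior outside $X_0$ and fickle tie-breaking on $X_0$.

*Proof.* Choose $\eta>0$ with $(1+\eta)\lambda\le1+\kappa$. Apply Lemma 16 to $X_0$ and $\eta$, and call the resulting mixture $\zeta$. Take $\varphi$ from Lemma 14, and let $\xi':=(\zeta+\varphi)/2$. Equation (4) holds for this mixture, so Lemma 14(ii) gives the lower bound on $\delta_{\xi'}(n)$.

For the upper bound, let $T$ be least with $(\gamma/b)^T\le2^{-\lceil\lambda n\rceil}$. Since $\gamma/b=b^{-(1+\kappa)}$, we have $b^{(1+\eta)T}=O(2^n)$. So $P_s(T)+Q_s(n)$ has limit $O(2^n)$. Lemma 5 describes, in $n+O(\log n)$ bits, a stage $s$ at which both summands are less than $1$ below their limits.

Define $\pi[x]:=\tau_s[x]$ for $x\in X_0$ and $\pi[x]:=\pi_s[x]$ otherwise. Then $K(\pi)\le n+O(\log n)$, and by (4),
$$\Delta_{\xi'}(\pi)=\tfrac12\Delta_\zeta(\pi_s)+\tfrac12\Delta_\varphi(\tau_s)\le\tfrac12(\gamma/b)^T+\tfrac12\,2^{-\lambda n}\le2^{-\lambda n}.$$
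Replacing $n$ by $n-O(\log n)$ completes the proof. ∎

## 6 Discussion

### 6.1 Summary

The intelligence of an individual policy is subjective, but the speed at which policies can approach the top score is often objective. Table 1 collects the results. The only exponent that depends on the UTM is the one for unrestricted programs under geometric discounting, and it varies by at most the factor $1+\kappa$.

| Policies | Discounting | Least deficit at $n$ bits | Exponent depends on the UTM? |
|---|---|---|---|
| Best architecture | any in Assumption 1 | $\Gamma_{\lceil\log_bn\rceil}^{\,1+o(1)}$ | no |
| Best architecture | geometric | $n^{-\kappa+o(1)}$ | no |
| All programs | subexponential | $2^{-(1+o(1))n}$ | no |
| All programs | geometric | between $2^{-(1+\kappa+o(1))n}$ and $2^{-(1+o(1))n}$ | yes |

*Table 1: Scaling laws for Legg-Hutter intelligence (Theorems 9, 11, 18 and 19).*

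The constants in these laws depend on the prior. They must, since a dogmatic prior can make the deficit of any one computable policy arbitrarily small.

Theorem 9 is best read as a property of the intelligence measure. At high accuracy, the deficit of an architecture is forced by environments that simulate it. The scaling exponent therefore cannot distinguish a good learning algorithm from a lookup table.

### 6.2 Natural Universal Turing Machines

For geometric discounting, we have shown that $1$ is the least possible rate and that $1+\kappa$ is the supremum. We do not know whether the supremum is attained. In the stubborn prior, the weight of the original mixture tends to zero as $\eta\to0$, so the construction does not reach it. We also do not know whether the logarithmic factor in Theorem 9 is needed.

The rate gives a numerical way to compare UTMs that domination cannot detect, since all universal mixtures agree up to constant factors. This raises a question for the search for natural machines: *does $\frac1n\log(1/\delta_\xi(n))$ converge for the UTMs in ordinary use, and if so, to which point of $[1,1+\kappa]$?*

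## A List of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal A$, $\mathcal E$, $b$ | actions, percepts, and the number of percepts |
| $\alpha,\beta$ | two distinct actions |
| $\mathbf 0,\mathbf 1$ | percepts with rewards $0$ and $1$ |
| $\langle j\rangle$ | prefix-free percept code for the integer $j$ |
| $\gamma_t$, $\Gamma_t$ | discount in step $t$ and total discount from step $t$ on |
| $g$ | lower bound on $\Gamma_{t+1}/\Gamma_t$ |
| $\kappa$ | $\log(1/\gamma)/\log b$ under geometric discounting |
| $h^\pi(x)$, $\pi[x]$ | history and next action of $\pi$ after the percepts $x$ |
| $\mu$ | the uniform environment |
| $\xi,\xi',\zeta$ | universal mixtures |
| $W^\pi_f$, $W^*_f$ | unnormalized value and optimal value in $f$ |
| $\Upsilon_f(\pi)$, $\Delta_f(\pi)$ | intelligence and deficit of $\pi$ |
| $K(\pi)$ | length of a shortest program for $\pi$ |
| $\delta_\xi(n)$ | least deficit of a program of at most $n$ bits |
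| $\delta^\Pi_\xi(n)$ | least deficit in the architecture $\Pi$ with at most $n$ bits |
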